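\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Parallel Newton Method with Polylogarithmic Average-Case Depth\\ for $L_1$-Regularized Least Squares and Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel running time of an $L_1$ solver is governed by its number of sequential iterations. Bounds for coordinate and gradient methods grow with the conditioning or with the inverse accuracy. Bounds for interior-point methods grow as the square root of the dimension, even on random inputs, although a few dozen iterations usually suffice in practice. We remove this polynomial dependence for Gaussian designs in which the number $n$ of features exceeds the number of samples by a constant factor and the response is a noisy linear signal. We show that (i) at each value of the barrier parameter, the expected largest relative speed of a slack on the central path is $O(\log^{3/2}n)$; (ii) a path-following Newton method therefore reaches accuracy $\epsilon$ in $O(\log^{3/2}n\,\log(n/\epsilon))$ expected iterations, and in $O(\log^{7/2}n\,\log(n/\epsilon))$ expected parallel time. Both bounds are uniform in the regularization parameter. They include basis pursuit, which is a linear program whose solution in this model has as many nonzero entries as there are samples. To our knowledge, this is the first proof of a polylogarithmic average-case iteration bound for an interior-point method on a natural family of random linear programs. The proof computes the exact law of the design conditional on a point of the path.
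\end{abstract}

\section{Introduction}

The Lasso \cite{Tib} and basis pursuit \cite{CDS} are the basic forms of $L_1$-regularized learning, and much work has gone into solving them in parallel. Bradley et al.\ \cite{Shotgun} update many coordinates at once and obtain a linear speedup up to a limit set by the spectral radius of the data. Richt\'arik and Tak\'a\v{c} \cite{RT} and Fercoq and Richt\'arik \cite{FR} give general and accelerated versions. The PCDN method of Bian et al.\ \cite{PCDN}, the starting point of this work, combines diagonal Newton steps with a joint line search so that any number of coordinates can be updated together.

These papers lead to a common question: when processors are plentiful, how few sequential steps are needed? For the methods above, the guarantee is polynomial in $1/\epsilon$ or in a condition number. Fast linear rates are known under restricted strong convexity \cite{ANW}. They degrade as the regularization vanishes and the active submatrix becomes square.

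There are also general obstacles. Linear programming is P-complete \cite{DLR}, and black-box convex optimization in dimension $n$ needs $\widetilde\Omega(\sqrt n)$ rounds even with polynomially many queries per round \cite{BJLLS}. A polylogarithmic bound should therefore be expected to use some property of the data.

Interior-point methods are the natural candidates. Each iteration solves a linear system, which takes polylogarithmic parallel time \cite{Csanky}, and on $L_1$ problems the observed iteration count barely grows with the dimension \cite{KKLBG}. The worst-case bound, however, is $O(\sqrt n\log(n/\epsilon))$ \cite{Renegar}. Lee and Sidford \cite{LS} replace $n$ by the rank, up to logarithmic factors.

Explaining this gap by a probabilistic analysis is an old problem. Mizuno, Todd and Ye \cite{MTY} derived an ``anticipated'' logarithmic dependence on $n$ by assuming that the relevant subspace is uniformly random at every iteration. The iterates depend on the data, so this argument is heuristic. The rigorous average-case and smoothed analyses \cite{Ye,AJPY,HB,DST} control initialization, termination and condition numbers, but keep a polynomial factor in the dimension. The average curvature bound of \cite{DMS} does not give an iteration count.

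Our contribution is a rigorous polylogarithmic bound in the standard random model of high-dimensional regression \cite{BM}. We prove that the central path has expected length $O(\log^{3/2}n)$ per halving of the barrier parameter, measured in the $\ell_\infty$ norm of relative slack changes. We then give a Newton method whose iteration count is bounded by this length. The resulting bound replaces $\sqrt n$ by $\log^{3/2}n$, at every accuracy and every regularization level, including the linear programming limit.

The algorithm uses known devices: box-constrained Newton steps \cite{CMTV} and quadratic extensions of a barrier \cite{LiuS}. The new part is the bound on the path. Its proof uses a change of variables of Kac--Rice type \cite{AW}, expected determinants of the kind that occur in volume sampling \cite{DWH}, and the idea from \cite{SST} of detecting an extreme singular value with a random vector.

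\section{$L_1$-Regularized Loss Minimization}

\begin{table}[h]
\centering
\caption{Notation.}
\begin{tabular}{|r|l|}
\hline
$s$, $n$ & numbers of samples and features\\
$X\in\R^{s\times n}$, $x^j$, $y$ & design matrix, its $j$-th column, response\\
$X^\dagger$, $R$ & pseudoinverse, and $R=\|X^\dagger y\|$\\
$\|\cdot\|$, $\|\cdot\|_H$ & Euclidean or operator norm; $\|u\|_H^2=u^\top Hu$\\
$a\circ b$ & entrywise product\\
$[\lambda^k]G$ & coefficient of $\lambda^k$ in the power series $G$\\
\hline
\end{tabular}
\end{table}

For $c\in(0,\infty]$ we consider
\begin{equation}\label{eq:primal}
F^*=\min_{w\in\R^n}F(w),\qquad F(w)=c\|Xw-y\|^2+\|w\|_1 .
\end{equation}
For $c=\infty$ the first term is the constraint $Xw=y$, and \eqref{eq:primal} is basis pursuit. With $\nu=1/(2c)\ge0$, the dual problem is
\begin{equation}\label{eq:dual}
\max_{u\in\R^s}\ y^\top u-\tfrac{\nu}{2}\|u\|^2\quad\text{subject to}\quad\|X^\top u\|_\infty\le1 .
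\end{equation}
We assume throughout that $X$ has full row rank and $y\ne0$.

\subsection{The Random Design}

\begin{assumption}\label{as:model}
For a constant $\kappa\ge2$ we have $(1+1/\kappa)s\le n\le\kappa s$. The entries of $X$ are independent $N(0,1)$ variables, and $y=Xw^\natural+\zeta$, where $\zeta\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. The signal $w^\natural$ is any fixed vector with
\[
\|w^\natural\|\le\kappa\sigma,\qquad \|w^\natural\|_\infty\le\kappa\sigma\log n/\sqrt n .
\]
\end{assumption}

This is the proportional regime with bounded signal-to-noise ratio. The algorithm does not know $w^\natural$, $\sigma$ or $\kappa$. For $w^\natural=0$ and $\nu=0$, problem \eqref{eq:dual} is the centrally symmetric Gaussian version of Borgwardt's random linear program \cite{Borgwardt}.

We write $C$ for constants that depend only on $\kappa$ and may change from line to line. The notation $a\lesssim b$ means $a\le Cb$.

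\subsection{The Central Path}

Let $B(h)=-\log(1-h^2)$ on $(-1,1)$, and put
\[
q(h)=\sqrt{B''(h)}=\sqrt{(1-h)^{-2}+(1+h)^{-2}},\qquad e(h)=\frac{B'(h)}{q(h)}=\frac{\sqrt2\,h}{\sqrt{1+h^2}} .
\]
The function $q$ increases with $|h|$, and $1/q$ is $1$-Lipschitz because $|B'''|\le2q^3$. Moreover,
\begin{equation}\label{eq:qe}
1\le(1-|h|)\,q(h)\le\sqrt2,\qquad |e(h)|\le\min\{1,\sqrt2|h|\}.
\end{equation}
For a strictly feasible $u$, set $h=X^\top u$, $q_j=q(h_j)$, $e_j=e(h_j)$ and $D=\diag(q_j^2)$. For $\mu>0$, the barrier objective and its Hessian are
\[
\Phi_\mu(u)=\frac1\mu\Big(\frac\nu2\|u\|^2-y^\top u\Big)+\sum_{j=1}^nB(h_j),\qquad H=\frac\nu\mu I+XDX^\top .
\]
The central path is $u(\mu)=\arg\min\Phi_\mu$. It is characterized by
\begin{equation}\label{eq:kkt}
\nu u+Xw=y,\qquad w_j=\mu B'(h_j).
\end{equation}
Its \emph{relative velocity} is $v_j(\mu)=q_j\,dh_j/d\log\mu$. By \eqref{eq:qe}, $|v_j|$ is within a factor $\sqrt2$ of the relative rate of change of the slack $1-|h_j|$. Differentiating \eqref{eq:kkt} gives
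\begin{equation}\label{eq:v}
v=-\Pi e,\qquad \Pi=D^{1/2}X^\top H^{-1}XD^{1/2},\qquad 0\preceq\Pi\preceq I .
\end{equation}
In particular $\|v\|_\infty\le\sqrt n$, which is the source of the classical iteration bound. We measure the path by
\[
\ell(\mu',\mu)=\int_{\mu'}^{\mu}\|v(t)\|_\infty\,\frac{dt}{t}.
\]

\section{The Proposed Parallel Box Newton Algorithm}

The Parallel Box Newton (PBN) method moves along the path for as long as every slack stays within a constant factor of its current value. At the current point $u$, define the intervals
\[
I_j=\{h':\ q_j|h'-h_j|\le1/2\}\subset(-1,1).
\]
The \emph{box} is the set of $u'$ with $(X^\top u')_j\in I_j$ for all $j$. On $I_j$ we have $\frac23q_j\le q\le2q_j$.

Let $\widetilde B_j$ be the $C^2$ function that equals $B$ on $I_j$ and is quadratic on each side of $I_j$. Let $\widetilde\Phi_{\mu'}$ be $\Phi_{\mu'}$ with its $j$-th barrier term replaced by $\widetilde B_j$. If $H$ is the Hessian at $(u,\mu)$, then on all of $\R^s$
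\begin{equation}\label{eq:stable}
\tfrac49H\preceq\nabla^2\widetilde\Phi_{\mu'}\preceq4H\qquad\text{for }\mu/2\le\mu'\le\mu .
\end{equation}
A \emph{trial at $\mu'$} starts from $u'=u$ and repeats
\[
u'\leftarrow u'-\tfrac14H^{-1}\nabla\widetilde\Phi_{\mu'}(u')
\]
$\lceil9\log(4500\sqrt n)\rceil$ times. It is \emph{accepted} if the final $u'$ lies in the box.

\begin{algorithm}[h]
\caption{PBN, with accuracy $\epsilon\in(0,1]$}\label{alg:pbn}
initialize $u=0$, $\mu=100R$, $L=\lceil10\sqrt n\rceil$\;
\While{$\mu>\epsilon R/(6n)$}{
form $H$ at $(u,\mu)$ and invert it\;
find $k\in\{1,\dots,L\}$ such that the trial at $2^{-k/L}\mu$ is accepted, and either $k=L$ or the trial at $2^{-(k+1)/L}\mu$ is rejected\;\label{st:search}
$u\leftarrow$ the result of the accepted trial;\quad $\mu\leftarrow2^{-k/L}\mu$\;
}
compute $\delta=-H^{-1}\nabla\Phi_\mu(u)$ at the final $(u,\mu)$\;
\Return $\widehat w=\mu\,(q\circ e+DX^\top\delta)$\;
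\end{algorithm}

\subsection{Parallel Cost}\label{sec:cost}

We count real arithmetic operations, square roots and comparisons. Forming and inverting $H$ takes depth $O(\log^2n)$ on polynomially many processors \cite{Csanky}. A trial consists of $O(\log n)$ matrix--vector products and also takes depth $O(\log^2n)$. All $L$ trials can run together, so one iteration of the main loop has depth $O(\log^2n)$.

On fewer processors, step~\ref{st:search} can use bisection between an accepted and a rejected index. An iteration then costs one inversion and $O(\log^2n)$ matrix--vector products, besides forming $H$.

\section{Convergence of PBN}

We state the results here and prove them in the appendix. Let $T_\epsilon$ be the number of iterations of the main loop. The first lemma needs no randomness.

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:pbn} has the following properties.
\begin{enumerate}
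\item[(a)] Every iterate satisfies $\|\nabla\Phi_\mu(u)\|_{H^{-1}}\le0.01$. A trial at $\mu'\in[\mu/2,\mu]$ is accepted whenever $\ell(\mu',\mu)\le1/5$.
\item[(b)] $T_\epsilon\le\log_2(1200n/\epsilon)+10\,\ell\big(\epsilon R/(12n),\,100R\big)$.
\item[(c)] The output satisfies $F(\widehat w)\le F^*+\epsilon R$. For basis pursuit, $X\widehat w=y$ and $\|\widehat w\|_1\le(1+\epsilon)F^*$.
\end{enumerate}
\end{lemma}

Thus PBN is always correct and never takes more than $O(\sqrt n\log(n/\epsilon))$ iterations. Our main result is that the path of a random instance is far shorter than this bound allows.

\begin{theorem}[\textbf{Speed of the central path}]\label{th:speed}
Under Assumption~\ref{as:model}, for every $c\in(0,\infty]$ and every $\mu>0$,
\[
\E\,\|v(\mu)\|_\infty\le C\log^{3/2}n .
\]
\end{theorem}

\begin{theorem}[\textbf{Convergence rate of PBN}]\label{th:rate}
Under Assumption~\ref{as:model}, for every $c\in(0,\infty]$ and $\epsilon\in(0,1]$,
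\[
\E\,T_\epsilon\le C\log^{3/2}n\,\log(n/\epsilon).
\]
The expected parallel time is at most $C\log^{7/2}n\,\log(n/\epsilon)$ on $n^{O(1)}$ processors. For basis pursuit, the same bounds hold when $y$ is any fixed nonzero vector.
\end{theorem}

The difficulty in Theorem~\ref{th:speed} is that $D$ and $e$ in \eqref{eq:v} depend on $X$. For small $\mu$ the dependence is strong, since $D$ identifies the optimal support. We therefore condition on $u(\mu)$ and $h(\mu)$. After a rotation, the conditional law of $X$ differs from a standard Gaussian law in three ways: one row is fixed, the covariance of the other rows has a rank-one change, and the density is multiplied by $\det H$.

The factor $\det H$ cancels the denominator in Cramer's rule for $v$. What remains is an upper bound on a numerator and a lower bound on an expected determinant.

These bounds are organized by a number $N$ that counts the features whose membership in the support is still undecided. If $N$ is small, a second-moment identity shows that $v$ is within distance $O(\sqrt{N+1})$ of a bounded vector, on average. If $N$ is large, the off-diagonal entries of the relevant Gaussian matrix are small and have random signs. Neither case needs any knowledge of the distribution of the small slacks.

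\section{Discussions}

The constant in Theorem~\ref{th:rate} does not involve $c$ or any condition number. This matters most for $c=\infty$. Because of the noise, almost surely every solution of $Xw=y$ has at least $s$ nonzero entries, so arguments based on a small, well-conditioned support do not apply.

The result is an average-case bound, and we claim no improvement in the worst case. It assumes independent Gaussian features, proportional dimensions and the squared loss. It does not cover the logistic and SVM losses of \cite{PCDN}, whose Hessians put unequal weights on the samples and break the rotation invariance used below. We report no experiments, and the numerical constants in Algorithm~\ref{alg:pbn} were chosen for the proof.

\section{Concluding Remarks}

On Gaussian designs, the Lasso and basis pursuit can be solved to any inverse-polynomial accuracy in expected polylogarithmic parallel time. The reason is that the central path is short when measured by relative slack changes, as the heuristic of \cite{MTY} suggested. Natural next questions are whether the same holds for classification losses, for non-Gaussian entries, and for $n$ much larger than $s$.

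\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.}, 2012.
\bibitem{AJPY} K. Anstreicher, J. Ji, F. Potra, Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. \emph{Math. Oper. Res.}, 1999.
\bibitem{AW} J.-M. Aza\"is, M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{BM} M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{PCDN} A. Bian, X. Li, Y. Liu, M.-H. Yang. Parallel coordinate descent Newton method for efficient $L_1$-regularized loss minimization. arXiv:1306.4080.
\bibitem{Borgwardt} K. H. Borgwardt. \emph{The Simplex Method: A Probabilistic Analysis}. Springer, 1987.
\bibitem{Shotgun} J. Bradley, A. Kyrola, D. Bickson, C. Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. \emph{ICML}, 2011.
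\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{CDS} S. Chen, D. Donoho, M. Saunders. Atomic decomposition by basis pursuit. \emph{SIAM J. Sci. Comput.}, 1998.
\bibitem{CMTV} M. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.
\bibitem{Csanky} L. Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.}, 1976.
\bibitem{Darroch} J. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 1964.
\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{DMS} J.-P. Dedieu, G. Malajovich, M. Shub. On the curvature of the central path of linear programming theory. \emph{Found. Comput. Math.}, 2005.
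\bibitem{DWH} M. Derezi\'nski, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. \emph{JMLR}, 2022.
\bibitem{DLR} D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. \emph{Inform. Process. Lett.}, 1979.
\bibitem{DST} J. Dunagan, D. Spielman, S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. \emph{Math. Program.}, 2011.
\bibitem{FR} O. Fercoq, P. Richt\'arik. Accelerated, parallel and proximal coordinate descent. arXiv:1312.5799.
\bibitem{HB} P. Huhn, K. H. Borgwardt. Interior-point methods: worst case and average case analysis of a phase-I algorithm and a termination procedure. \emph{J. Complexity}, 2002.
\bibitem{KKLBG} S.-J. Kim, K. Koh, M. Lustig, S. Boyd, D. Gorinevsky. An interior-point method for large-scale $\ell_1$-regularized least squares. \emph{IEEE J. Sel. Topics Signal Process.}, 2007.
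\bibitem{LM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\bibitem{LS} Y. T. Lee, A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.
\bibitem{LiuS} Y. P. Liu, A. Sidford. Faster divergence maximization for faster maximum flow. arXiv:2003.08929.
\bibitem{MTY} S. Mizuno, M. Todd, Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. \emph{Math. Oper. Res.}, 1993.
\bibitem{Renegar} J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 1988.
\bibitem{RT} P. Richt\'arik, M. Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. arXiv:1212.0873.
\bibitem{RV} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
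\bibitem{SST} A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 2006.
\bibitem{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B}, 1996.
\bibitem{Ye} Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. \emph{Math. Oper. Res.}, 1994.
\end{thebibliography}

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Full Proofs of Lemma~\ref{lem:alg} and Theorems~\ref{th:speed} and~\ref{th:rate}}

We use four published facts.
\begin{enumerate}
\item[(F1)] The singular values of a $k\times l$ standard Gaussian matrix with $k\le l$ lie within $\sqrt k+t$ of $\sqrt l$, with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(F2)] If $z$ has independent standard Gaussian or uniform $\pm1$ entries, then $|z^\top Mz-\tr M|\le C(\sqrt t\,\|M\|_F+t\|M\|)$ with probability at least $1-2e^{-t}$ \cite{RV}.
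\item[(F3)] If $z$ is standard Gaussian and $\beta_i\in[0,1]$, then $\sum\beta_iz_i^2\ge\frac12\sum\beta_i$ with probability at least $1-\exp(-\sum\beta_i/16)$ \cite{LM}.
\item[(F4)] If a sum of independent Bernoulli variables has an integer mean, that integer is a mode \cite{Darroch}. By a limit, this remains true when an independent Poisson variable is added.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:alg}}

\begin{proof}
\textbf{(a)} At the start $\nabla\Phi_\mu=-y/\mu$ and $H\succeq2XX^\top$, so the gradient bound holds. Suppose it holds at $(u,\mu)$. We have
\[
\nabla\Phi_{\mu'}(u)=\tfrac{\mu}{\mu'}\nabla\Phi_\mu(u)-\big(\tfrac{\mu}{\mu'}-1\big)XD^{1/2}e ,
\]
which has $H^{-1}$-norm at most $2\sqrt n$. By \eqref{eq:stable}, the minimizer of $\widetilde\Phi_{\mu'}$ is within $4.5\sqrt n$ of $u$ in the $H$-norm, and each step of the trial contracts the distance by $8/9$. The final $u'$ is therefore within $10^{-3}$ of this minimizer, and $\|\nabla\widetilde\Phi_{\mu'}(u')\|_{H^{-1}}\le0.004$. If $u'$ is in the box, the first two derivatives of $\widetilde\Phi_{\mu'}$ and $\Phi_{\mu'}$ agree there. The gradient then has norm at most $0.006$ with respect to the new Hessian.

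Next, the minimizer of $\widetilde\Phi_\mu$ is within $0.03$ of $u$ in the $H$-norm. Since $q_j|(X^\top\delta)_j|\le\|\delta\|_H$ for all $\delta$, it lies inside the box and equals $u(\mu)$. While the path stays in the box, $q_j|dh_j(t)|\le\frac32|v_j(t)|\,|d\log t|$, where $q_j$ is taken at $u$. If $\ell(\mu',\mu)\le1/5$, then $q_j|h_j(t)-h_j|\le0.33$ on all of $[\mu',\mu]$. Hence $u(\mu')$ minimizes $\widetilde\Phi_{\mu'}$ and the trial is accepted.

\textbf{(b)} One cell of the grid has length $\ell\le\sqrt n\log2/L\le1/10$. So $k=1$ is always accepted, and step~\ref{st:search} is well defined. An iteration with $k=L$ halves $\mu$. An iteration with $k<L$ covers length at least $1/5-1/10$, by (a). All values of $\mu$ lie in $[\epsilon R/(12n),100R]$, and the bound follows.

\textbf{(c)} Put $u^+=u+\delta$ and $h^+=X^\top u^+$. The Newton equation says $\nu u^++X\widehat w=y$. Also $\widehat w_j=\mu q_j(e_j+\theta_j)$ and $h_j^+=h_j+\theta_j/q_j$, with $|\theta_j|\le0.01$. So $u^+$ is feasible, and the duality gap is $\sum_j(|\widehat w_j|-\widehat w_jh_j^+)$.

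If $|h_j|\le1/2$, the $j$-th term is at most $2|\widehat w_j|\le6\mu$. Otherwise $|e_j|>0.6$, so $\widehat w_j$ has the sign of $h_j$, and by \eqref{eq:qe} the term is at most $1.01(\sqrt2+0.01)\mu$. The gap is at most $6n\mu\le\epsilon R$. For basis pursuit, $F^*\ge R$ because $X^\dagger y$ is the feasible point of least Euclidean norm.
\end{proof}

\subsection{Conditioning on a Point of the Path}

Since $\|v\|_\infty\le\sqrt n$, we may assume that $n$ exceeds any given constant.

\begin{lemma}\label{lem:good}
There is an event $\mathcal G$ of probability at least $1-Ce^{-n/C}$ on which $\sigma/C\le R\le C\sigma$ and every point of the central path satisfies
\begin{equation}\label{eq:typical}
n/C\le\|h\|^2/\|u\|^2\le Cn,\qquad\|w\|\le C\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha_0>0$ be small in terms of $\kappa$. Let $\mathcal G$ be the event that $\|y\|/\sigma$, the singular values of $X$, and the singular values of all submatrices of $\lceil\alpha_0n\rceil$ columns lie in $[\sqrt n/C,C\sqrt n]$. Its probability is as stated by (F1), a union bound, and $y\sim N(0,(\sigma^2+\|w^\natural\|^2)I)$. Only the bound on $w$ remains.

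Let $J$ index the $\lceil\alpha_0n\rceil$ largest values of $|h_j|$, and let $\beta=\min_{j\in J}2\mu/(1-h_j^2)$. Then $w_jh_j\ge\beta h_j^2$ on $J$, $|w_j|\le\beta|h_j|$ outside $J$, and $w_jh_j\ge0$ everywhere. By \eqref{eq:kkt},
\[
\alpha_0\beta\|h\|^2\le w^\top h\le y^\top u=(X^\dagger y)^\top h\le R\|h\| .
\]
So $\|w_{J^c}\|\le R/\alpha_0\lesssim\sigma$. Since $u^\top Xw\ge0$, equation \eqref{eq:kkt} also gives $\|Xw\|\le\|y\|$. Hence $\sqrt n\,\|w_J\|\lesssim\|Xw\|+\|X\|\|w_{J^c}\|\lesssim\sigma\sqrt n$.
\end{proof}

Fix $\mu$. Dividing $y$, $w^\natural$, $\sigma$ and $\nu$ by $\mu$ leaves $u$, $h$ and $v$ unchanged, and preserves Assumption~\ref{as:model} and \eqref{eq:typical}. We may thus take $\mu=1$, so that $w=q\circ e$. Put $\bar w=w-w^\natural$.

For fixed $X$, equation \eqref{eq:kkt} reads $\zeta=\nu u+X\bar w$. The right side is a smooth bijection from $\{u:\|X^\top u\|_\infty<1\}$ onto $\R^s$, with Jacobian matrix $H$. So the joint density of $(X,u)$ on the feasible set is proportional to
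\[
\exp\Big(-\tfrac12\|X\|_F^2-\tfrac1{2\sigma^2}\|\nu u+X\bar w\|^2\Big)\det H .
\]
Condition on $u$, and rotate $\R^s$ so that $u$ points along the first axis. This changes neither $v$ nor $\det H$. The first row of $X$ becomes $x=h/\|u\|$. Condition on this row as well, which fixes $h$, $e$, $D$ and $w$. The remaining $m=s-1$ rows form a matrix $X'$ with density proportional to
\[
\exp\Big(-\tfrac12\|X'\|_F^2-\tfrac1{2\sigma^2}\|X'\bar w\|^2\Big)\det H .
\]
Let $\E_\Sigma$ denote expectation when the rows of $X'$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=(I+\bar w\bar w^\top/\sigma^2)^{-1}$. The complement of $\mathcal G$ contributes at most $C\sqrt n\,e^{-n/C}$ to $\E\|v\|_\infty$. Theorem~\ref{th:speed} therefore follows if we prove that, for every fixed $(u,h)$ satisfying \eqref{eq:typical},
\begin{equation}\label{eq:goal}
\E_\Sigma\big[\|v\|_\infty\det H\big]\lesssim\log^{3/2}n\cdot\E_\Sigma\det H .
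\end{equation}
We fix such a pair until the end of Section~\ref{sec:large}. In particular, $n/C\le\|x\|^2\le Cn$.

\subsection{Expected Determinants}

\textbf{Removing the covariance.} Let $\E_I$ be $\E_\Sigma$ with $\Sigma$ replaced by $I$. Suppose $\Psi(X')$ is a sum of squares of functions, each alternating and multilinear in some subset of the rows of $X'$. Constants correspond to the empty subset. Then
\begin{equation}\label{eq:compare}
\E_\Sigma\Psi\le\E_I\Psi\lesssim\E_\Sigma\Psi .
\end{equation}
To see this, work in an eigenbasis of $\Sigma$. An alternating $k$-linear form is a linear combination of $k\times k$ minors on distinct column sets. These minors are uncorrelated, and each has second moment $k!$ times the product of the corresponding eigenvalues. All eigenvalues equal $1$, except one that equals $\sigma^2/(\sigma^2+\|\bar w\|^2)\ge1/C$. This proves \eqref{eq:compare}.

By Cauchy--Binet, \eqref{eq:compare} applies to
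\[
\det H,\qquad\det H\cdot\phi^\top(I-\Pi)\phi,\qquad\det H\cdot\phi^\top\Pi\phi
\]
for each fixed $\phi\in\R^n$. Indeed, put $\mathcal Y=[XD^{1/2},\sqrt\nu I]$. The first quantity is the Gram determinant of the rows of $\mathcal Y$. The second is the Gram determinant after the row $(\phi^\top,0)$ is added. The third is the sum of the squared maximal minors of $[\mathcal Y,XD^{1/2}\phi]$ that use the last column.

\medskip\noindent\textbf{A generating function.} Let $Z$ be an $m\times n$ standard Gaussian matrix, and define
\[
H_0=\nu I+ZDZ^\top,\qquad P=D^{1/2}Z^\top H_0^{-1}ZD^{1/2},\qquad Q=I-P .
\]
Changing the signs of columns of $Z$ preserves its law and $H_0$, and multiplies $P_{jl}$ by the product of signs $j$ and $l$. We call this \emph{sign symmetry}.

Write $d_j=q_j^2$ and $G(\lambda)=e^{\nu\lambda}\prod_j(1+d_j\lambda)$. Expanding in squared minors shows that, for a standard Gaussian matrix $Z_k$ with $k$ rows,
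\begin{equation}\label{eq:Edet}
\E\det(\nu I+Z_kDZ_k^\top)=k!\,g_k,\qquad g_k=[\lambda^k]G .
\end{equation}
Define the deterministic quantities
\[
\gamma=\frac{g_m}{g_s},\quad r_j=\sqrt\gamma\,q_j,\quad\pi_j=\frac{r_j^2}{1+r_j^2},\quad\omega_j=\pi_j(1-\pi_j),\quad N=\nu\gamma+\sum_j\omega_j .
\]
Let $S$ be an auxiliary random set containing each $j$ independently with probability $\pi_j$. Let $K$ be $|S|$ plus an independent Poisson variable of mean $\nu\gamma$. Then $\Pr[K=k]=g_k\gamma^k/G(\gamma)$ and $\Var K=N$. This law is log-concave and gives equal mass to $m$ and $s$, so both are modes.

If $\gamma_k$ is the parameter for which the mean is $k$, then (F4) gives $\gamma_m\le g_m/g_s\le\gamma_s$. Therefore
\begin{equation}\label{eq:mean}
m\le\nu\gamma+\sum_j\pi_j\le m+1,\qquad N\le m+1 .
\end{equation}

Write $\Pr_m$ and $\E_m$ for the law conditioned on $K=m$. For any event $\mathcal A$ determined by $S\cap J$ with $|J|\le2$,
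\begin{equation}\label{eq:dom}
\Pr\nolimits_m[\mathcal A]\le4\Pr[\mathcal A].
\end{equation}
The reason is that the largest atom of $K$, which is at $m$, is at least a quarter of the largest atom of $K-|S\cap J|$.

Let $\E_*[\,\cdot\,]=\E[\,\cdot\,\det H_0]/\E\det H_0$. The product $\det H_0\cdot\det Q_{JJ}$ is the determinant of $H_0$ with the columns $J$ of $Z$ removed. So \eqref{eq:Edet} gives
\begin{equation}\label{eq:minor}
\E_*\det Q_{JJ}=\Pr\nolimits_m[S\cap J=\emptyset].
\end{equation}

\medskip\noindent\textbf{The denominator.} Put
\[
f=\frac{r\circ x}{\sqrt n},\qquad\rho=\frac{\nu\gamma}{n}\le1,\qquad A=\rho+f^\top Qf .
\]
Then
\begin{equation}\label{eq:fnorm}
\sum_j(1-\pi_j)f_j^2=\frac1n\sum_j\pi_jx_j^2\lesssim1 .
\end{equation}
When $X'=Z$, taking a Schur complement gives
\begin{equation}\label{eq:schur}
\det H=\frac n\gamma\,A\det H_0,\qquad I-\Pi=Q-\frac{Qff^\top Q}{A}.
\end{equation}

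\begin{lemma}\label{lem:den}
We have $\E_*A\ge1/C$. Consequently $(n/\gamma)\,\E\det H_0\lesssim\E_\Sigma\det H$.
\end{lemma}

\begin{proof}
Let
\[
\iota_j=r_j^2\Pr\nolimits_m[j\notin S]=\frac{d_j}{g_s}\,[\lambda^m]\frac{G(\lambda)}{1+d_j\lambda}.
\]
The identity $[\lambda^m]G'=sg_s$ says that $\nu\gamma+\sum_j\iota_j=s$. Also
\[
\iota_j-\iota_l=\frac{d_j-d_l}{g_s}\,[\lambda^m]\frac{G(\lambda)}{(1+d_j\lambda)(1+d_l\lambda)} .
\]
Thus $\iota_j$ and $x_j^2$ are both nondecreasing in $|h_j|$. By \eqref{eq:minor} and Chebyshev's sum inequality,
\[
\E_*A=\frac1n\Big(\nu\gamma+\sum_jx_j^2\iota_j\Big)\ge\frac1n\Big(\nu\gamma+\frac{\|x\|^2}{n}\sum_j\iota_j\Big)\ge\frac1C .
\]
The second claim follows from \eqref{eq:compare} and \eqref{eq:schur}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:speed} when $N\le\log^3n$}

\begin{proof}
Take $X'=Z$ and a fixed $\phi$ with $\|\phi\|_\infty\le1$. By \eqref{eq:schur},
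\[
A\,\phi^\top(I-\Pi)\phi=\det\big([f,\phi]^\top Q\,[f,\phi]\big).
\]
Expand this by Cauchy--Binet. Sign symmetry removes the non-principal minors of $Q$ from the expectation, and \eqref{eq:minor} evaluates the others. This gives the first identity below. Subtracting it from $\|\phi\|^2\E_*A$ gives the second.
\begin{align}
\E_*[A\,\phi^\top(I-\Pi)\phi]&=\E_m\big[(\rho+\|f_{S^c}\|^2)\|\phi_{S^c}\|^2-(f_{S^c}^\top\phi_{S^c})^2\big],\label{eq:heavy}\\
\E_*[A\,\phi^\top\Pi\phi]&=\E_m\big[(\rho+\|f_{S^c}\|^2)\|\phi_S\|^2+(f_{S^c}^\top\phi_{S^c})^2\big].\label{eq:light}
\end{align}
Split $e=e'+e''$, where $e'$ is the restriction of $e$ to $\{j:\pi_j\ge1/2\}$. Then
\[
\sum_j(1-\pi_j)(e'_j)^2\le2N,\qquad\sum_j\pi_j(e''_j)^2\le2N,\qquad\sum_j(1-\pi_j)|f_j|=\sum_j\frac{\sqrt{\omega_j}\,|x_j|}{\sqrt n}\lesssim\sqrt N .
\]
Use \eqref{eq:heavy} with $\phi=e'$ and \eqref{eq:light} with $\phi=e''$. Each term on the right involves at most two indices, so \eqref{eq:dom} applies. Terms with a repeated index contribute $O(1)$ by \eqref{eq:fnorm}, and the rest contribute $O(N)$. By \eqref{eq:compare}, \eqref{eq:schur} and Lemma~\ref{lem:den},
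\[
\E_\Sigma\big[\big(e'^\top(I-\Pi)e'+e''^\top\Pi e''\big)\det H\big]\lesssim(N+1)\,\E_\Sigma\det H .
\]
Now $v=-e'+(I-\Pi)e'-\Pi e''$ and $0\preceq\Pi\preceq I$, so
\[
\|v\|_\infty\le1+\sqrt{e'^\top(I-\Pi)e'}+\sqrt{e''^\top\Pi e''}.
\]
Cauchy--Schwarz gives $\E_\Sigma[\|v\|_\infty\det H]\lesssim\sqrt{N+1}\;\E_\Sigma\det H$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Entrywise Bounds for $P$}

\begin{lemma}\label{lem:entries}
If $N>\log^3n$, then with probability at least $1-n^{-11}$, for all $j\ne l$,
\[
P_{jj}\lesssim\pi_j,\qquad Q_{jj}\lesssim1-\pi_j,\qquad P_{jl}^2\lesssim\omega_j\omega_l\,\frac{\log n}{N}.
\]
\end{lemma}

\begin{proof}
Let $\alpha>0$ be a small absolute constant, and take $n$ large in terms of $\alpha$. The constants in $O(\alpha^2N)$ below do not depend on $\alpha$.

\medskip\noindent\textbf{(1) Determinants.} Let $\tilde\nu\ge0$, and let $\widetilde D\succeq0$ be diagonal. Define $\widetilde G$ and $\widetilde K$ from them as above, keeping the same $\gamma$. Suppose $k\le n$, $\Var\widetilde K\ge N/2$ and $|\E\widetilde K-k|\le3\alpha N$. We claim that, with probability at least $1-e^{-\alpha^2N/5}$,
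\begin{equation}\label{eq:logdet}
\log\det(\tilde\nu I+Z_k\widetilde DZ_k^\top)=\log\big(k!\,\widetilde G(\gamma)\gamma^{-k}\big)+O(\alpha^2N).
\end{equation}

By \eqref{eq:Edet}, the expected determinant is $k!\,\widetilde G(\gamma)\gamma^{-k}\Pr[\widetilde K=k]$. The function $\Lambda(t)=\log\E e^{t\widetilde K}$ satisfies $\Lambda''(t)\ge e^{-|t|}\Var\widetilde K$, as one checks for each summand. So $\Lambda'(t)=k$ for some $|t|\le18\alpha$. The law tilted by $e^{t\widetilde K}$ has mean $k$ and variance at most $n$. By (F4) and Chebyshev's inequality, it gives mass at least $1/(C\sqrt n)$ to $k$. Since $\Lambda(t)-tk\ge t(\E\widetilde K-k)$,
\[
1\ge\Pr[\widetilde K=k]\ge e^{-54\alpha^2N}/(C\sqrt n).
\]

The determinant divided by its mean is a convex combination of normalized squared Gaussian minors. A minor of order $i$ gives a variable distributed as $W_i=\prod_{l\le i}(\chi_l^2/l)$, with independent factors. We have
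\begin{equation}\label{eq:W}
\E W_i=1,\qquad\E W_i^2=\tfrac12(i+1)(i+2),\qquad\E W_i^{-1/4}\le C\sqrt n .
\end{equation}
The last bound uses $\E(\chi_l^2/l)^{-1/4}\le(l/(l-2))^{1/4}$ for $l\ge3$, and finiteness for $l=1,2$. By the inequalities of Jensen and Markov, the determinant is within a factor $e^{\alpha^2N}$ of its mean, except with probability $C\sqrt n\,e^{-\alpha^2N/4}$. This proves \eqref{eq:logdet}.

\medskip\noindent\textbf{(2) The spectrum.} Fix $J=\{j,l\}$. Let $D_1$ be $D$ with the entries in $J$ set to zero, and let $H_1=\nu I+ZD_1Z^\top$. By \eqref{eq:mean}, the associated count has mean in $[m-2,m+1]$ and variance at least $N-1/2$. We show that, with probability $1-e^{-\Omega(N)}$,
\begin{equation}\label{eq:spec}
\gamma/2\le\tr H_1^{-1}\le10\gamma,\qquad\|H_1^{-1}\|\lesssim\gamma/N .
\end{equation}

Apply \eqref{eq:logdet} to $(\nu,D_1)$ and $(\nu+t,D_1)$ with $t=\alpha N/\gamma$. This gives
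\[
t\tr H_1^{-1}\ge\log\det(I+tH_1^{-1})=\alpha N-O(\alpha^2N),
\]
which is the lower bound. If $\nu\gamma\ge m/2$, both upper bounds follow from $H_1\succeq\nu I$. We may therefore assume $\sum_{i\notin J}\pi_i\ge m/3$.

Let $z$ be the first row of $Z$, and let $Z'$ consist of the other rows. Then
\[
1/(H_1^{-1})_{11}=\nu+z^\top Uz,\qquad U=D_1-D_1Z'^\top(\nu I+Z'D_1Z'^\top)^{-1}Z'D_1\succeq0 .
\]
With $D^{(t)}=D_1(I+tD_1)^{-1}$, the matrix determinant lemma gives
\[
\det(I+tU)=\det(I+tD_1)\,\frac{\det(\nu I+Z'D^{(t)}Z'^\top)}{\det(\nu I+Z'D_1Z'^\top)} .
\]
Let $\tau=\alpha N/m\le2\alpha$ and $t=\tau\gamma$. For $i\notin J$, passing from $D_1$ to $D^{(t)}$ or $D^{(2t)}$ replaces $\pi_i$ by $\pi_i/(1+\tau\pi_i)$ or $\pi_i/(1+2\tau\pi_i)$. The mean changes by at most $2\tau(m+1)$, and the variance falls by a factor of at most $1+2\tau$. So \eqref{eq:logdet} applies to both, with $k=m-1$, and yields
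\[
\log\frac{\det(I+2tU)}{\det(I+tU)}=\sum_{i\notin J}\log\frac{1+2\tau\pi_i}{1+\tau\pi_i}-O(\alpha^2N)\ge\frac{\alpha N}5 .
\]
The left side is at most $\sum_i\min\{t\lambda_i(U),1\}$, where $\lambda_i(U)$ are the eigenvalues. By (F3), $z^\top Uz\ge\alpha N/(10t)=m/(10\gamma)$, except with probability $e^{-\Omega(N)}$. Hence, for a small absolute constant $\beta>0$,
\begin{equation}\label{eq:11}
\Pr\big[(H_1^{-1})_{11}>10\gamma/m\big]\le e^{-\beta N}.
\end{equation}
A union bound over the diagonal gives the upper bound on the trace.

By rotation invariance, \eqref{eq:11} also holds for $\theta^\top H_1^{-1}\theta$, where $\theta$ is an independent uniform unit vector. Put $k_0=\beta N/8\le m/2$. The squared inner product of $\theta$ with a top eigenvector of $H_1^{-1}$ is at least $k_0/m$ with probability at least
\[
\Pr[\chi_1^2\ge4k_0]\,\Pr[\chi_{m-1}^2\le2m]\ge e^{-4k_0}/C .
\]
Therefore $\Pr[\|H_1^{-1}\|>10\gamma/k_0]\le Ce^{-\beta N/2}$. This completes \eqref{eq:spec}.

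\medskip\noindent\textbf{(3) The entries.} The two columns $Z_J$ are independent of $H_1$. Let $\Gamma=Z_J^\top H_1^{-1}Z_J$. By \eqref{eq:spec}, $\|H_1^{-1}\|_F\lesssim\gamma/\sqrt N$. By (F2), with probability at least $1-n^{-14}$, all entries of $\Gamma-(\tr H_1^{-1})I$ are $O(\gamma\sqrt{\log n/N})$. In particular $\frac\gamma4I\preceq\Gamma\preceq11\gamma I$.

The Woodbury formula gives $Q_{JJ}=(I+D_{JJ}^{1/2}\Gamma D_{JJ}^{1/2})^{-1}$. The two diagonal bounds follow from monotonicity of the matrix inverse. The formula for a $2\times2$ inverse gives
\[
|P_{jl}|\lesssim\frac{q_jq_l\,\gamma\sqrt{\log n/N}}{(1+r_j^2)(1+r_l^2)}=\sqrt{\omega_j\omega_l\log n/N}.
\]
A union bound over $J$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:speed} when $N>\log^3n$}\label{sec:large}

\begin{proof}
\textbf{(1) Reduction to three unknowns.} Write $\Sigma^{1/2}=I-aa^\top$, where $a$ is parallel to $\bar w$ and
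\[
\|a\|^2=1-(1+\|\bar w\|^2/\sigma^2)^{-1/2}\le\min\{1,\|\bar w\|^2/\sigma^2\}.
\]
Thus $|a_j|\le|\bar w_j|/\sigma$. Realize $\E_\Sigma$ by $X'=Z(I-aa^\top)$. Put $p_j=r_ja_j$, $b_j=a_j/r_j$ and $Y=ZD^{1/2}$, so that $X'D^{1/2}=Y(I-bp^\top)$.

By \eqref{eq:v}, $v=D^{1/2}X^\top\delta$, where $\delta$ minimizes $\|e+D^{1/2}X^\top\delta\|^2+\nu\|\delta\|^2$. Write $\delta=(t_1\sqrt{\gamma/n},\xi)$ and $t_2=-b^\top Y^\top\xi$. Then $v=t_1f+t_2p+Y^\top\xi$. With a multiplier $t_3$, the minimizer is the stationary point of
\[
\tfrac12\|e+t_1f+t_2p+Y^\top\xi\|^2+\tfrac\nu2\|\xi\|^2+\tfrac\rho2t_1^2+t_3(t_2+b^\top Y^\top\xi).
\]
Eliminating $\xi$ gives $Y^\top\xi=-P(e+t_1f+t_2p+t_3b)$. Hence
\begin{equation}\label{eq:vdec}
v=-Pe+t_1Qf+t_2Qp-t_3Pb,
\end{equation}
where
\begin{equation}\label{eq:system}
\underbrace{\begin{pmatrix}\rho+f^\top Qf&f^\top Qp&-f^\top Pb\\ f^\top Qp&p^\top Qp&1-p^\top Pb\\ -f^\top Pb&1-p^\top Pb&-b^\top Pb\end{pmatrix}}_{M}
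\begin{pmatrix}t_1\\t_2\\t_3\end{pmatrix}
=\begin{pmatrix}-f^\top Qe\\-p^\top Qe\\ b^\top Pe\end{pmatrix}.
\end{equation}
The full Hessian of the Lagrangian has determinant $\det H_0\det M$. Its block in $(t_2,t_3)$ has determinant $-1$. Eliminating that block instead leaves $H$, with its first row and column scaled by $\sqrt{\gamma/n}$. Therefore
\begin{equation}\label{eq:detM}
\det H=\frac n\gamma\,|\det M|\det H_0 .
\end{equation}

\medskip\noindent\textbf{(2) The size of the system.} Let $\|\phi\|_\omega^2=\sum_j\omega_j\phi_j^2$ and $\eta=\|e\|_\omega$. From \eqref{eq:qe}, $\omega_j\le\min\{1/4,r_j^2\}$ and $w=q\circ e$, we get
\begin{equation}\label{eq:eta}
\eta\le\min\{\sqrt N,\ \|h\|,\ \sqrt\gamma\,\|w\|\}.
\end{equation}
The definitions give the identities
\begin{gather}
(1-\pi_j)f_j^2=\frac{\pi_jx_j^2}{n},\quad(1-\pi_j)p_j^2=\pi_jp_jb_j=\pi_ja_j^2,\quad\pi_jb_j^2=(1-\pi_j)a_j^2,\quad f_jb_j=\frac{x_ja_j}{\sqrt n},\label{eq:id1}\\
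(1-\pi_j)|f_j|=\frac{\sqrt{\omega_j}\,|x_j|}{\sqrt n},\qquad(1-\pi_j)|p_j|=\pi_j|b_j|=\sqrt{\omega_j}\,|a_j| .\label{eq:id2}
\end{gather}
In particular $\|f\|_\omega,\|p\|_\omega,\|b\|_\omega\lesssim1$.

Let $P^\circ$ be the off-diagonal part of $P$. The event in Lemma~\ref{lem:entries} is invariant under sign changes of the columns of $Z$. Apply Hoeffding's inequality and (F2) to independent random column signs. We obtain an event $\mathcal E$, of probability at least $1-n^{-10}$, on which the bounds of Lemma~\ref{lem:entries} hold and, for all $\phi,\psi\in\{e,f,p,b\}$,
\begin{equation}\label{eq:off}
\|P^\circ\phi\|_\infty\lesssim\frac{\log n}{\sqrt N}\|\phi\|_\omega,\qquad
|\phi^\top P^\circ\psi|\lesssim\frac{\log^{3/2}n}{\sqrt N}\|\phi\|_\omega\|\psi\|_\omega\le\|\phi\|_\omega\|\psi\|_\omega .
\end{equation}

Work on $\mathcal E$. Every entry of $M$ is $O(1)$. The diagonal parts of the bilinear forms are bounded by Lemma~\ref{lem:entries}, \eqref{eq:id1} and Cauchy--Schwarz, and the off-diagonal parts by \eqref{eq:off}. In the same way, using \eqref{eq:id2}, every entry on the right of \eqref{eq:system} is $O(\eta)$. Cramer's rule gives
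\begin{equation}\label{eq:cramer}
|\det M|\lesssim1,\qquad|t_i\det M|\lesssim\eta\quad(i=1,2,3).
\end{equation}

\medskip\noindent\textbf{(3) The four vectors.} By Lemma~\ref{lem:entries}, \eqref{eq:eta} and \eqref{eq:off}, $\|Pe\|_\infty\lesssim\log n$. Using \eqref{eq:id2} as well,
\[
\eta\big(\|Qf\|_\infty+\|Qp\|_\infty+\|Pb\|_\infty\big)\lesssim\log n+\max_j\frac{\eta|x_j|}{\sqrt n}+\max_j\eta\sqrt{\omega_j}\,|a_j| .
\]
Since $|x_j|/\sqrt n\lesssim|h_j|/\|h\|$ and $\eta\le\|h\|$, the first maximum is $O(1)$. For the second, $\sqrt{\omega_j}\,|w_j|\le q_j/r_j=\gamma^{-1/2}$. So \eqref{eq:eta}, \eqref{eq:typical} and Assumption~\ref{as:model} give
\[
\eta\sqrt{\omega_j}\,|a_j|\le\frac{\|w\|}{\sigma}+\frac{\sqrt N\,\|w^\natural\|_\infty}{\sigma}\lesssim\log n .
\]
With \eqref{eq:vdec} and \eqref{eq:cramer}, this shows that $|\det M|\,\|v\|_\infty\lesssim\log n$ on $\mathcal E$. By \eqref{eq:detM} and Lemma~\ref{lem:den},
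\[
\E_\Sigma\big[\mathbf 1_{\mathcal E}\|v\|_\infty\det H\big]\lesssim\log n\cdot\frac n\gamma\,\E\det H_0\lesssim\log n\cdot\E_\Sigma\det H .
\]

\medskip\noindent\textbf{(4) The exceptional event.} The determinant $\det H$ is a nonnegative combination of squared minors of $X$. Each minor has independent, identically distributed Gaussian rows and at most one fixed row. Whiten its columns, and then rotate the fixed row onto an axis. Its square is seen to be a constant multiple of a variable distributed as $W_i$, with $i\le m$. By \eqref{eq:W} and Minkowski's inequality, $(\E_\Sigma(\det H)^2)^{1/2}\le s\,\E_\Sigma\det H$. Therefore
\[
\E_\Sigma\big[\mathbf 1_{\mathcal E^c}\|v\|_\infty\det H\big]\le\sqrt n\cdot n^{-5}\cdot s\,\E_\Sigma\det H .
\]
This proves \eqref{eq:goal} in the remaining case, and completes the proof of Theorem~\ref{th:speed}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

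\begin{proof}
On $\mathcal G$, the interval in Lemma~\ref{lem:alg}(b) lies inside the deterministic interval $[\epsilon\sigma/(Cn),C\sigma]$. By Tonelli's theorem and Theorem~\ref{th:speed},
\[
\E\,\ell\big(\epsilon\sigma/(Cn),C\sigma\big)\lesssim\log^{3/2}n\,\log(n/\epsilon).
\]
Outside $\mathcal G$ we use $T_\epsilon\lesssim\sqrt n\log(n/\epsilon)$ and $\Pr[\mathcal G^c]\le Ce^{-n/C}$. This proves the bound on $\E T_\epsilon$. The bound on parallel time follows from Section~\ref{sec:cost}.

Finally, let $\nu=0$. The number $T_\epsilon$ is unchanged when $y$ is multiplied by a positive scalar, or when $X$ and $y$ are rotated together. Its law for any fixed $y\ne0$ is therefore the same as under Assumption~\ref{as:model} with $w^\natural=0$.
\end{proof}

\end{document}
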